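# A short proof of sparsity for semilinear parabolic boundary control with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparsity theorem of Casas and Tröltzsch (2019) for parabolic boundary control under the constraints $u_a\le u\le u_d+y$ is reproved without a duality theorem for continuous linear programs. Under their linearized Slater condition, and their assumption that $u_a$ satisfies the linearized constraint, a bounded Lagrange multiplier is read off from a nonsmooth adjoint equation and verified with one test control. If the zero control is feasible, an explicit feasible path shows that all locally optimal controls vanish for large sparsity parameters. A counterexample shows that two pointwise assertions of the original theorem are false as printed. They are proved outside the set where the mixed constraint is active at a nonpositive control value, and in a corrected form almost everywhere.

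**Keywords:** semilinear parabolic equation, sparse boundary control, mixed control-state constraints, bounded Lagrange multipliers

## 1. Introduction

This note concerns the sparsity of boundary controls whose upper bound depends on the state. Let $\Omega\subset\mathbb R^N$ be a bounded domain with Lipschitz boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. A typical problem is

$$\min\ \frac12\int_Q|y-y_Q|^2\,dxdt+\int_\Sigma\Big(\frac\nu2u^2+\kappa|u|\Big)\,d\sigma dt \tag{1.1}$$

subject to

$$\partial_ty-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+b(y)=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0, \tag{1.2}$$

$$u_a\le u\le u_d+y\quad\text{a.e. on }\Sigma, \tag{1.3}$$

where $u_a<0<u_d$ and $\nu,\kappa>0$. In a heating process, (1.3) limits how far the applied temperature may exceed the surface temperature, and the $L^1$-term favors switching the control off.

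Casas and Tröltzsch (2019) treat a general version of this problem under Assumptions 1–5, which are recalled below with their original numbers. Let $\bar u$ be locally optimal with state $\bar y$. Their main result, Theorem 4.5, asserts that the mixed constraint has a Lagrange multiplier $\bar\mu\in L^\infty(\Sigma)$. It further asserts, for the adjoint state $\bar\psi$ and the subgradient $\bar\lambda$ of the $L^1$-norm belonging to any such multiplier, that a.e. on $\Sigma$

$$|\bar\psi|\le\kappa\ \Rightarrow\ \bar u=0, \tag{1.4}$$

$$\bar u=0\ \Rightarrow\ \bar\psi\le\kappa, \tag{1.5}$$

$$\bar u=0\ \Leftrightarrow\ |\bar\psi|\le\kappa\qquad\text{if }\kappa\ge\kappa_0, \tag{1.6}$$

$$\bar u=0\qquad\text{if }\kappa\ge\kappa_1, \tag{1.7}$$

$$\bar\lambda=\mathbb P_{[-1,1]}(-\bar\psi/\kappa). \tag{1.8}$$

Here $\mathbb P_{[-1,1]}$ is the projection onto $[-1,1]$. The number $\kappa_0$ is a threshold beyond which $u_d+\bar y$ has a positive lower bound, and $\kappa_1$ is a further threshold.

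Under the same assumptions, we prove the existence of $\bar\mu$ and (1.5)–(1.7) in full. **The assertions (1.4) and (1.8) are false in this generality**, as the Appendix shows. We prove them outside the set

$$E=\{(x,t)\in\Sigma:\ \bar u(x,t)=u_d+\bar y(x,t)\le0\}, \tag{1.9}$$

which is a null set for $\kappa\ge\kappa_0$. We also prove that they hold a.e. on $\Sigma$, for every $\kappa$, once $\bar\psi$ is replaced by $\bar\psi+\bar\mu$.

Regular multipliers for such constraints have mainly been obtained in two ways. One is the duality theory of continuous linear programs; see Grinold (1970), Bergounioux and Tröltzsch (1998, 1999), and Casas and Tröltzsch (2020). The other is the Yosida–Hewitt decomposition; see Rösch and Tröltzsch (2007), Casas and Tröltzsch (2021), and Khanh and Kien (2023). It needs a separation condition on almost active sets, which is not assumed here.

The only earlier proof known to us in the present setting is the original one, which takes the first way. It transfers the linearized problem to $L^2(\Sigma)$, checks a boundedness condition, invokes a general duality theorem, and proves dual attainment by iteration and weak compactness. It then derives a minimum principle and bounds the multipliers uniformly in $\kappa$.

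We replace all these steps by two explicit constructions. The first is a feedback control, obtained from one linear Robin problem, that forces the complementarity conditions (Theorem 4.1). The second is a feasible path to zero along which $|u|$ decreases (Lemma 4). It gives (1.7) without multipliers.

Several ingredients are borrowed. The linearization argument and the device of moving the state into the Robin coefficient are those of Casas and Tröltzsch (2019). Our nonsmooth adjoint equation is the differential form of their fixed point equation (5.32). Certifying a dual candidate by a complementary primal policy is a classical idea, used by Bellman (1957) for bottleneck problems and by Dantzig (1955) for Leontief models. The final case distinction follows Casas, Herzog and Wachsmuth (2012). No result of these papers is used without proof.

## 2. The state equation and a comparison principle

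The general state equation is

$$\begin{aligned}\partial_ty-\Delta y+d(x,t,y)&=0&&\text{in }Q,\\ \partial_ny+b(x,t,y)&=u&&\text{on }\Sigma,\\ y(\cdot,0)&=y_0&&\text{in }\Omega.\end{aligned}\tag{2.1}$$

**Assumption 1.** We fix $q>N/2+1$, $p>N+1$ and $y_0\in L^\infty(\Omega)$. The functions $d$ and $b$ are measurable in $(x,t)$ and of class $C^1$ in $y$, with $d(\cdot,\cdot,0)\in L^q(Q)$ and $b(\cdot,\cdot,0)\in L^p(\Sigma)$. Uniformly in $(x,t)$, the derivatives $\partial_yd$ and $\partial_yb$ are bounded at $y=0$, Lipschitz in $y$ on bounded sets, and bounded below by a constant $-m_0\le0$.

Solutions are weak solutions in $Y=W(0,T)\cap L^\infty(Q)$, where

$$W(0,T)=\{z\in L^2(0,T;H^1(\Omega)):\ \partial_tz\in L^2(0,T;H^1(\Omega)^*)\}.$$

Bounds and inequalities for elements of $Y$ pass to their traces on $\Sigma$ and to their values at each time. We write $s^\pm=\max\{\pm s,0\}$.

We take $q\ge2$, which is automatic for $N\ge2$. If $N=1$ and $q<2$, states need not lie in $W(0,T)$. One then works in $y_*+Y$, where $y_*$ is the bounded solution of the Neumann heat equation with source $-d(\cdot,\cdot,0)$. Theorem 2.1 applies to $y-y_*$, and the later arguments are unchanged.

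Our basic tool is the linear problem

$$\partial_tz-\Delta z+\alpha z=g_Q,\qquad\partial_nz+\beta z=g_\Sigma,\qquad z(\cdot,0)=z_0, \tag{2.2}$$

with *coefficients* $(\alpha,\beta)\in L^\infty(Q)\times L^\infty(\Sigma)$ and *data* $g=(g_Q,g_\Sigma,z_0)$. We put

$$\|g\|=\|g_Q\|_{L^q(Q)}+\|g_\Sigma\|_{L^p(\Sigma)}+\|z_0\|_{L^\infty(\Omega)}$$

and always assume $\|g\|<\infty$. Three standard facts are quoted.

**(A)** For $\alpha=\beta=0$, problem (2.2) has a unique solution in $W(0,T)$, and $\|z\|_{W(0,T)}+\|z\|_{L^\infty(Q)}\le C\|g\|$. See Tröltzsch (2010), Chapters 3 and 5, and Nittka (2014), Theorems 2.10 and 3.2. For $N=1$, the $L^\infty$-bound follows from the bound $ct^{-1/2}$ for the Neumann heat kernel.

**(B)** Every $z\in W(0,T)$ satisfies $2\int_0^t\langle\partial_tz,z^+\rangle\,ds=\|z^+(t)\|_{L^2(\Omega)}^2-\|z^+(0)\|_{L^2(\Omega)}^2$. See Wachsmuth (2016), Lemma 3.3.

**(C)** For each $\varepsilon>0$ there is $c_\varepsilon$ such that $\|v\|_{L^2(\Gamma)}^2\le\varepsilon\|\nabla v\|^2_{L^2(\Omega)}+c_\varepsilon\|v\|^2_{L^2(\Omega)}$ for all $v\in H^1(\Omega)$. See Grisvard (1985), Theorem 1.5.1.10.

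Below, $C_m$ depends only on $m,\Omega,T,p,q$.

**Lemma 1.** *Let $D(x,t,z)$ and $B(x,t,z)$ be measurable in $(x,t)$ and Lipschitz in $z$ with constant $m$. Suppose that $g=(D(\cdot,\cdot,0),B(\cdot,\cdot,0),z_0)$ satisfies $\|g\|<\infty$. Then*

$$\partial_tz-\Delta z+D(x,t,z)=0,\qquad\partial_nz+B(x,t,z)=0,\qquad z(\cdot,0)=z_0$$

*has a solution $z\in Y$ with $\|z\|_{L^\infty(Q)}\le C_m\|g\|$.*

*Proof.* Start from $z^{(0)}=0$, and let $z^{(k+1)}$ be given by (A) with data $(-D(\cdot,z^{(k)}),-B(\cdot,z^{(k)}),z_0)$. Put $\omega_k(t)=\|z^{(k+1)}-z^{(k)}\|_{L^\infty(\Omega\times(0,t))}$ and $r=\max\{p,q\}$. A solution on $(0,t)$ depends only on the data on $(0,t)$. Hence (A) and Hölder's inequality give, with $c=c(m)$,

$$\omega_k(t)^r\le c\int_0^t\omega_{k-1}(s)^r\,ds,\qquad\text{so that}\qquad\omega_k(T)^r\le\frac{(cT)^k}{k!}\,\omega_0(T)^r.$$

Thus $\sum_k\omega_k(T)\le C_m\|g\|$. The iterates converge uniformly and, by (A), in $W(0,T)$. Their limit is the required solution. □

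**Lemma 2 (Comparison principle).** *Let $\alpha,\beta$ be bounded with $\alpha,\beta\ge-m$, where $m\ge0$. Then (2.2) has a unique solution $z\in Y$. It satisfies $\|z\|_{L^\infty(Q)}\le C_m\|g\|$, and it is nonnegative if the data are.*

*Proof.* Existence follows from Lemma 1. For nonnegative data, testing with $-z^-$ and applying (B) to $-z$ gives

$$\frac12\|z^-(t)\|^2_{L^2(\Omega)}+\int_0^t\|\nabla z^-\|^2_{L^2(\Omega)}ds\le m\int_0^t\Big(\|z^-\|^2_{L^2(\Omega)}+\|z^-\|^2_{L^2(\Gamma)}\Big)ds.$$

By (C) and Gronwall's lemma, $z^-=0$. This also proves uniqueness.

For the estimate, let $w\ge0$ solve (2.2) with coefficients $(-m,-m)$ and data $(|g_Q|,|g_\Sigma|,|z_0|)$. The functions $w\pm z$ solve (2.2) with coefficients $(\alpha,\beta)$ and the nonnegative data

$$\big(|g_Q|\pm g_Q+(\alpha+m)w,\ \ |g_\Sigma|\pm g_\Sigma+(\beta+m)w,\ \ |z_0|\pm z_0\big).$$

Therefore $|z|\le w$, and $w\le C_m\|g\|$ by Lemma 1. □

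**Theorem 2.1.** *Under Assumption 1, equation (2.1) has a unique solution $y_u\in Y$ for each $u\in L^p(\Sigma)$. For $u,v,h\in L^p(\Sigma)$ the following statements hold.*

*(a) The difference $y_u-y_v$ solves (2.2) with data $(0,u-v,0)$ and bounded coefficients $\alpha,\beta\ge-m_0$. In particular, $\|y_u-y_v\|_{L^\infty(Q)}\le C_{m_0}\|u-v\|_{L^p(\Sigma)}$.*

*(b) If $u\ge v$, then $y_u\ge y_v$. If $u=v$ for $t<\tau$, then $y_u=y_v$ for $t<\tau$.*

*(c) As $\rho\to0$, the quotient $(y_{u+\rho h}-y_u)/\rho$ converges in $L^\infty(Q)$ to the solution $z_{u,h}$ of (2.2) with data $(0,h,0)$ and coefficients*

$$\alpha_u=\partial_yd(\cdot,\cdot,y_u),\qquad\beta_u=\partial_yb(\cdot,\cdot,y_u).$$

*Proof.* Replace $y$ by $\mathbb P_{[-k,k]}(y)$ inside $d$ and $b$. Lemma 1 gives a solution $y$ of the truncated equation. It solves (2.2) with data $(-d(\cdot,\cdot,0),\,u-b(\cdot,\cdot,0),\,y_0)$, the coefficients being the difference quotients of the truncated functions between $0$ and $y$. These are bounded and at least $-m_0$. Lemma 2 therefore bounds $y$ independently of $k$, and $y$ solves (2.1) for large $k$.

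Subtracting two state equations gives (a), again with difference quotients as coefficients. Uniqueness and (b) follow from Lemma 2, applied on $(0,T)$ and on $(0,\tau)$.

The quotient in (c) solves (2.2) with data $(0,h,0)$ and coefficients $\alpha^\rho,\beta^\rho\ge-m_0$. By (a) and Assumption 1, these converge uniformly to $\alpha_u,\beta_u$. The difference between the quotient and $z_{u,h}$ solves (2.2) with the same coefficients and data $((\alpha_u-\alpha^\rho)z_{u,h},\,(\beta_u-\beta^\rho)z_{u,h},\,0)$. It tends to zero by Lemma 2. □

## 3. The optimal control problem and its feasible set

We consider

$$\min_{u\in F}\ J(u)=f(u)+\frac\nu2\|u\|^2_{L^2(\Sigma)}+\kappa j(u), \tag{P}$$

where $j(u)=\|u\|_{L^1(\Sigma)}$ and

$$f(u)=\frac{\nu_Q}2\|y_u-y_Q\|^2_{L^2(Q)}+\frac{\nu_T}2\|y_u(T)-y_T\|^2_{L^2(\Omega)},$$

$$F=\{u\in L^p(\Sigma):\ u_a\le u\le u_d+y_u\ \text{ a.e. on }\Sigma\}.$$

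Feasible controls are bounded because their states are. Local optimality refers to the norm of $L^p(\Sigma)$. We write $y^0$ for the state of $u=0$.

**Assumption 2.** The data satisfy $\nu,\kappa>0$, $\nu_Q,\nu_T\ge0$, $\nu_Q+\nu_T>0$, $u_a<0<u_d$, $y_Q\in L^\infty(Q)$ and $y_T\in L^\infty(\Omega)$.

Assumptions 1 and 2 are in force from now on.

For $u,\mu\in L^\infty(\Sigma)$, Lemma 2 with time reversed gives a unique solution $\psi_{u,\mu}\in Y$ of the adjoint equation

$$\begin{aligned}-\partial_t\psi-\Delta\psi+\alpha_u\psi&=\nu_Q(y_u-y_Q)&&\text{in }Q,\\ \partial_n\psi+\beta_u\psi&=-\mu&&\text{on }\Sigma,\\ \psi(\cdot,T)&=\nu_T(y_u(T)-y_T)&&\text{in }\Omega.\end{aligned}\tag{3.1}$$

By Theorem 2.1(c), $f$ has directional derivatives. Testing (3.1) with $z_{u,h}$ and integrating by parts gives, for every choice of $\mu$,

$$f'(u)h=\int_\Sigma\big(\psi_{u,\mu}\,h+\mu\,z_{u,h}\big)\,d\sigma dt. \tag{3.2}$$

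**Lemma 3.** *The set $F$ is bounded in $L^\infty(\Sigma)$. There is $K>0$, independent of $\kappa$ and $\nu$, such that $|f(u)-f(v)|\le K\|u-v\|_{L^1(\Sigma)}$ for all $u,v\in F$.*

*Proof.* Let $u\in F$ and $z=y_u-y^0$, and take $(\alpha,\beta)$ from Theorem 2.1(a). Then $z$ also solves (2.2) with coefficients $(\alpha,\beta-1)$ and data $(0,u-z,0)$. Since $u-z\le u_d+y^0$, Lemma 2 yields $z\le C_{m_0+1}\|u_d+y^0\|_{L^p(\Sigma)}$. The constraints $u_a\le u\le u_d+y^0+z$ now place $F$ in a ball of $L^\infty(\Sigma)$.

On this ball the states are uniformly bounded by Theorem 2.1(a). Hence $|\psi_{u,0}|\le K$ there for some $K>0$, by Lemma 2. It remains to apply (3.2) with $\mu=0$ and the mean value theorem on the segment from $v$ to $u$. □

**Assumption 3.** There is $\delta>0$ such that $u_d+y^0\ge\delta$ a.e. on $\Sigma$.

**Lemma 4 (A feasible path to zero).** *Suppose that $u_d+y^0\ge0$ on $\Sigma$, and let $u\in F$. There is a path $[0,2T]\ni s\mapsto u^s\in F$, continuous in $L^p(\Sigma)$, with $u^0=u$ and $u^{2T}=0$, such that $u^s(x,t)\in\{0,u(x,t)\}$ a.e.*

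*Proof.* We use only Theorem 2.1(b). The control $0$ is feasible. So is $u^+$, because

$$u_a\le u^+\le u_d+\max\{y_u,y^0\}\le u_d+y_{u^+}.$$

Next, let $v\le w$ be feasible, and consider the control equal to $w$ for $t<\tau$ and to $v$ for $t>\tau$. Its state equals $y_w$ before $\tau$ and is at least $y_v$ afterwards. Hence this control is feasible.

For $0\le s\le T$, let $u^s$ switch from $u^+$ to $u$ at time $s$. For $T\le s\le2T$, let $u^s$ switch from $u^+$ to $0$ at time $2T-s$. Both definitions give $u^T=u^+$, and continuity follows from dominated convergence. □

## 4. Optimality conditions and sparsity

Throughout this section, $\bar u$ is locally optimal for (P) and $\bar y=y_{\bar u}$.

### 4.1. Linearization

Put $Sh=z_{\bar u,h}|_\Sigma$. The linearized upper bound and the linearized feasible set are

$$U(u)=u_d+\bar y+S(u-\bar u),\qquad L=\{u\in L^\infty(\Sigma):\ u_a\le u\le U(u)\}.$$

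The set $L$ is convex and contains $\bar u$.

**Assumption 4 (Linearized Slater condition).** There are $u_0\in L^\infty(\Sigma)$ and $\delta_0>0$ with $u_a\le u_0\le U(u_0)-\delta_0$.

**Assumption 5.** The constant control $u_a$ satisfies $u_a\le U(u_a)$.

Recall that $\lambda\in\partial j(\bar u)$ means that $|\lambda|\le1$ and that $\lambda=\operatorname{sign}\bar u$ where $\bar u\ne0$.

**Lemma 5.** *Under Assumption 4, there is $\bar\lambda\in\partial j(\bar u)$ such that*

$$f'(\bar u)(u-\bar u)+\int_\Sigma(\nu\bar u+\kappa\bar\lambda)(u-\bar u)\,d\sigma dt\ge0\qquad\forall u\in L. \tag{4.1}$$

*Proof.* Let $u\in L$, $s,\rho\in(0,1)$, $v=(1-s)u+su_0$ and $u_\rho=\bar u+\rho(v-\bar u)$. Then $u_\rho\ge u_a$. By Theorem 2.1(c), uniformly on $\Sigma$,

$$u_\rho-u_d-y_{u_\rho}=(1-\rho)(\bar u-u_d-\bar y)+\rho\,(v-U(v))+o(\rho)\le-\rho s\delta_0+o(\rho).$$

For small $\rho$ we thus have $u_\rho\in F$ and $J(u_\rho)\ge J(\bar u)$. Use the convexity of $j$, divide by $\rho$, and let first $\rho\to0$ and then $s\to0$. This shows that $\bar u$ minimizes

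$$u\mapsto\int_\Sigma(\psi_{\bar u,0}+\nu\bar u)\,u\,d\sigma dt+\kappa j(u)$$

over $L$, and hence over its closure in $L^2(\Sigma)$.

The subdifferential of a sum of two proper, convex, lower semicontinuous functions is the sum of their subdifferentials if one of them is finite and continuous everywhere (Ekeland and Temam, 1976, Chapter I, Proposition 5.6). Applying this in $L^2(\Sigma)$ to the functional above and the indicator function of $\overline L$ gives (4.1). □

### 4.2. Lagrange multiplier rule

A function $\bar\mu\in L^\infty(\Sigma)$ is a *Lagrange multiplier* if, with $\bar\psi=\psi_{\bar u,\bar\mu}$ and some $\bar\lambda\in\partial j(\bar u)$, we have a.e. on $\Sigma$

$$\bar\mu\ge0,\qquad\bar\mu\,(u_d+\bar y-\bar u)=0, \tag{4.2}$$

$$\bar r:=\bar\psi+\nu\bar u+\kappa\bar\lambda+\bar\mu\ge0,\qquad\bar r\,(\bar u-u_a)=0. \tag{4.3}$$

This is the notion used by Casas and Tröltzsch (2019). Indeed, (4.3) is equivalent to their inequality $\int_\Sigma\bar r(u-\bar u)\,d\sigma dt\ge0$ for all $u\ge u_a$, as the choices $u=\bar u+\bar r^-$ and $u=u_a$ show.

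**Theorem 4.1 (Existence of a bounded multiplier).** *Under Assumptions 4 and 5, a Lagrange multiplier $\bar\mu\in L^\infty(\Sigma)$ exists.*

*Proof.* a) *The candidate.* Take $\bar\lambda$ from Lemma 5. In (3.1) with $u=\bar u$, replace the boundary condition by

$$\partial_n\psi+\beta_{\bar u}\psi=-(\psi+\nu\bar u+\kappa\bar\lambda)^-.$$

The nonlinearity is globally Lipschitz, so Lemma 1 with time reversed provides a solution $\bar\psi\in Y$. Define on $\Sigma$

$$e=\bar\psi+\nu\bar u+\kappa\bar\lambda,\qquad\bar\mu=e^-.$$

Then $\bar\mu$ is bounded and nonnegative, $\bar\psi=\psi_{\bar u,\bar\mu}$, and $\bar r=e^+\ge0$. Only the two product conditions in (4.2) and (4.3) remain. They amount to $\Phi(\bar u)=0$, where

$$\Phi(u)=\int_\Sigma\Big(e^+(u-u_a)+e^-\big(U(u)-u\big)\Big)\,d\sigma dt,$$

because both terms of the integrand are nonnegative for $u\in L$. By (3.2) with $\mu=\bar\mu$, the left-hand side of (4.1) equals

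$$\int_\Sigma\big(e\,(u-\bar u)+e^-S(u-\bar u)\big)\,d\sigma dt=\Phi(u)-\Phi(\bar u).$$

Hence $0\le\Phi(\bar u)\le\Phi(u)$ for all $u\in L$. It suffices to find one $u^*\in L$ with $\Phi(u^*)=0$.

b) *The test control.* Let $\chi$ be the characteristic function of $\{e<0\}$. Put $w=U(u_a)-u_a$, which is nonnegative by Assumption 5. Let $\zeta$ solve (2.2) with coefficients $(\alpha_{\bar u},\beta_{\bar u}-\chi)$ and data $(0,\chi w,0)$. By Lemma 2, $\zeta\ge0$. Set

$$u^*=u_a+\chi\,(w+\zeta).$$

The boundary condition for $\zeta$ reads $\partial_n\zeta+\beta_{\bar u}\zeta=u^*-u_a$. Thus $\zeta|_\Sigma=S(u^*-u_a)$, and

$$U(u^*)=U(u_a)+\zeta=u_a+w+\zeta\ge u_a.$$

Consequently $u^*=U(u^*)$ where $e<0$, and $u^*=u_a$ elsewhere. So $u^*\in L$ and $\Phi(u^*)=0$. □

### 4.3. Sparsity of locally optimal controls

We can now prove the main result. The set $E$ is defined in (1.9).

**Theorem 4.2 (Sparsity).** *Let Assumptions 1 and 2 hold, and let $\bar u$ be locally optimal for (P).*

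*(i) Under Assumptions 4 and 5, a Lagrange multiplier $\bar\mu\in L^\infty(\Sigma)$ exists. Every such multiplier satisfies, a.e. on $\Sigma$,*

$$|\bar\psi|\le\kappa\ \Rightarrow\ \bar u=\min\{0,u_d+\bar y\},\qquad\qquad\bar u=0\ \Rightarrow\ \bar\psi\le\kappa, \tag{4.4}$$

$$\bar u=0\ \Leftrightarrow\ |\bar\psi+\bar\mu|\le\kappa. \tag{4.5}$$

*Almost everywhere on $\Sigma\setminus E$, we have $\bar u=0\Leftrightarrow|\bar\psi|\le\kappa$.*

*(ii) If $u_d+y^0\ge0$ on $\Sigma$, in particular under Assumption 3, then $\bar u=0$ whenever $\kappa\ge\kappa_1:=K$. Here $K$ is the constant of Lemma 3.*

*(iii) The subgradient belonging to any Lagrange multiplier is*

$$\bar\lambda=\mathbb P_{[-1,1]}\big(-(\bar\psi+\bar\mu)/\kappa\big)\quad\text{a.e. on }\Sigma. \tag{4.6}$$

*Almost everywhere on $\Sigma\setminus E$, it equals $\mathbb P_{[-1,1]}(-\bar\psi/\kappa)$.*

*Proof.* (i) and (iii). Existence is Theorem 4.1. For any multiplier, $u_a<0$ and (4.3) give $\bar r=0$ where $\bar u\ge0$. Almost every point therefore falls under one of three cases:

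$$\begin{array}{lll}\bar u>0:&\bar\lambda=1,&\bar\psi+\bar\mu=-\kappa-\nu\bar u<-\kappa,\\[2pt] \bar u=0:&|\bar\lambda|\le1,&\bar\psi+\bar\mu=-\kappa\bar\lambda,\\[2pt] \bar u<0:&\bar\lambda=-1,&\bar\psi+\bar\mu\ge\kappa-\nu\bar u>\kappa.\end{array}$$

This proves (4.5) and (4.6). Since $\bar\mu\ge0$, we also have $\bar\psi<-\kappa$ in the first case and $\bar\psi\le\kappa$ in the second. The latter is the second implication in (4.4).

Outside $E$, the mixed constraint is inactive in the last two cases, so $\bar\mu=0$ there. As $\bar\psi<-\kappa$ in the first case, $\bar\mu$ can be dropped from (4.5) and (4.6) on $\Sigma\setminus E$.

Finally, suppose that $|\bar\psi|\le\kappa$. The first case is excluded. In the second, $0=\bar u\le u_d+\bar y$. In the third, $\bar\mu>0$, whence $\bar u=u_d+\bar y<0$. This proves the first implication in (4.4).

(ii) Suppose that $\bar u\ne0$, and take the path $u^s$ of Lemma 4 starting at $\bar u$. Let $s_0<2T$ be the largest $s$ with $u^s=\bar u$. For $s>s_0$, the control $u^s\neq\bar u$ arises from $\bar u$ by replacing some values by zero. Hence

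$$j(u^s)=j(\bar u)-\|u^s-\bar u\|_{L^1(\Sigma)},\qquad\|u^s\|_{L^2(\Sigma)}<\|\bar u\|_{L^2(\Sigma)}.$$

Lemma 3 now gives

$$J(u^s)-J(\bar u)<(K-\kappa)\,\|u^s-\bar u\|_{L^1(\Sigma)}\le0.$$

Since $u^s\to\bar u$ in $L^p(\Sigma)$ as $s\downarrow s_0$, this contradicts local optimality. □

**Remark 1 (The original statement).** Assertion (1.5) is contained in (4.4), and (1.7) is part (ii). The threshold $\kappa_0$ of Casas and Tröltzsch (2019) is defined by the property that $u_d+\bar y\ge\delta/2$ for $\kappa\ge\kappa_0$, with $\delta$ from Assumption 3. They construct it for global solutions. By (ii), such a threshold exists for all local solutions at once, since $\bar y=y^0$ for $\kappa\ge K$.

For any threshold with this property, $E$ is a null set when $\kappa\ge\kappa_0$, which gives (1.6). More generally, (1.4), (1.8) and the equivalence in (1.6) hold as printed whenever $u_d+\bar y>0$ a.e.

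**Remark 2 (Where the assumptions enter).** Assumption 4 is used only in Lemma 5, and Assumption 5 only for the sign of $w$ in Theorem 4.1. Part (ii) needs neither of them. The existence of the multiplier and the pointwise relations in Theorem 4.2 do not need Assumption 3.

## 5. Appendix: a counterexample to (1.4) and (1.8)

The original proof infers $\bar\psi>\kappa$ from $\bar u<0$. This step fails when the mixed constraint forces the control to be negative.

**Proposition 5.1.** *There is a convex instance of (P) with a global solution $\bar u$ for which Assumptions 1–5 hold and, for every Lagrange multiplier, both (1.4) and (1.8) fail on a set of positive measure.*

*Proof.* Take $\Omega=(-1,1)$, $T=1/2$, $d=b=0$, $y_0=0$, and

$$u_a=-1,\quad u_d=\tfrac14,\quad\nu_Q=1,\quad\nu_T=0,\quad y_Q=y_{u_a},\quad\nu=\kappa=\varepsilon>0.$$

a) *The assumptions.* The function $y_Q+t+x^2/2$ solves the homogeneous Neumann heat equation with initial value $x^2/2$. By Lemma 2, it lies between $0$ and $1/2$. Hence

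$$-1\le-t-\tfrac12\le y_Q\le-t\qquad\text{on }\Sigma. \tag{5.1}$$

The state equation is linear, so $y^0=0$ and $U(u)=u_d+y_u$. Thus Assumption 3 holds, Assumption 4 holds with $u_0=0$, and Assumption 5 follows from (5.1). The set $F$ is nonempty, convex, closed and bounded in $L^2(\Sigma)$, and $J$ is convex and continuous there. Hence a global solution $\bar u_\varepsilon$ exists. Denote its state by $\bar y_\varepsilon$.

b) *The control is negative near the final time.* Since $u_a\in F$ and $J(u_a)=3\varepsilon/2$, we have $\|\bar y_\varepsilon-y_Q\|^2_{L^2(Q)}\le3\varepsilon$. Testing the equation for $\bar y_\varepsilon-y_Q$ with $T-t$ gives

$$\int_\Sigma(T-t)(\bar u_\varepsilon-u_a)\,d\sigma dt=\int_Q(\bar y_\varepsilon-y_Q)\,dxdt\to0\qquad(\varepsilon\to0).$$

The functions $\bar u_\varepsilon-u_a$ are nonnegative and, by Lemma 3, uniformly bounded. They therefore tend to zero in $L^p(\Sigma)$, and $\bar y_\varepsilon\to y_Q$ uniformly.

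Fix $\varepsilon$ with $\|\bar y_\varepsilon-y_Q\|_{L^\infty(Q)}\le1/8$ and drop the index. By (5.1),

$$\bar u\le u_d+\bar y\le\tfrac38-t<0\qquad\text{on }\Gamma\times(\tfrac38,\tfrac12).$$

c) *The adjoint state is small near the final time.* Let $\bar\mu\in L^\infty(\Sigma)$ be any multiplier. Since $\bar\psi(\cdot,T)=0$, fact (A), applied backward in time to the data restricted to $t>T-\eta$, yields

$$\|\bar\psi\|_{L^\infty(\Gamma\times(T-\eta,T))}\le C\Big(\|\bar y-y_Q\|_{L^q(\Omega\times(T-\eta,T))}+\|\bar\mu\|_{L^p(\Gamma\times(T-\eta,T))}\Big).$$

The right-hand side tends to zero with $\eta$. For small $\eta>0$ we thus have $|\bar\psi|<\kappa$ and $\bar u<0$ on $\Gamma\times(T-\eta,T)$, contrary to (1.4). On the same set, $\bar\lambda=-1\ne\mathbb P_{[-1,1]}(-\bar\psi/\kappa)$, contrary to (1.8). □
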